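# A short proof of a strong convergence theorem for quasi-nonexpansive mappings and maximal monotone operators in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Cheng and Qu (J. Inequal. Appl. 2014:318) studied a Halpern-type scheme built from two forward–backward steps and a quasi-nonexpansive mapping $T$ with $I-T$ demiclosed at zero. Assuming that a common solution exists and that the parameters obey standard control conditions, they showed that the scheme converges strongly to the solution nearest the limit of the anchors. We give a short self-contained proof under the same hypotheses. It treats the terms subtracted in the one-step estimate as a penalty function for the nearest-point problem. It needs no preliminary bound on the iterates, no division into monotone and non-monotone cases, and no resolvent identity.

**MSC:** 47H05; 47H09; 47J25

**Keywords:** Halpern iteration; quasi-nonexpansive mapping; maximal monotone operator; penalty function

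## 1 Introduction

In what follows, $K$ is a nonempty closed convex set in a real Hilbert space $H$. A mapping $T:K\to K$ with nonempty fixed-point set $\operatorname{Fix}(T)$ is *quasi-nonexpansive* if $\|Tx-p\|\le\|x-p\|$ whenever $x\in K$ and $p\in\operatorname{Fix}(T)$. The mapping $I-T$ is *demiclosed at zero* if $\operatorname{Fix}(T)$ contains the limit of every weakly convergent sequence $\{v_n\}\subset K$ with $\|v_n-Tv_n\|\to0$.

For $\alpha>0$, a mapping $A:K\to H$ is *$\alpha$-inverse strongly monotone* if
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2\qquad(x,y\in K).$$
An operator $B:H\to2^H$ is *monotone* if $\langle \xi-\eta,x-y\rangle\ge0$ whenever $\xi\in Bx$ and $\eta\in By$. It is *maximal monotone* if it also has no proper monotone extension, and its resolvents are then written $J_{\lambda B}=(I+\lambda B)^{-1}$, $\lambda>0$. We put $(A+B)^{-1}0=\{x\in K:-Ax\in Bx\}$.

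Halpern [1] obtained strongly convergent iterations by averaging each step with a fixed anchor. Takahashi, Takahashi and Toyoda [2] used this idea to approximate a point of $\operatorname{Fix}(T)\cap(A+B)^{-1}0$ for nonexpansive $T$. Chuang, Lin and Takahashi [3] treated quasi-nonexpansive mappings and perturbed anchors in connection with equilibrium problems. Wu, Cheng and Qu [4] then considered two operator pairs $(A,B)$ and $(C,D)$ and the scheme
$$
\begin{cases}
h_n=J_{\lambda_nB}(x_n-\lambda_nAx_n),\\
y_n=\alpha_nu_n+(1-\alpha_n)h_n,\\
z_n=J_{\psi_nD}(y_n-\psi_nCy_n),\\
x_{n+1}=\beta_nx_n+(1-\beta_n)Tz_n.
\end{cases}\tag{1.1}
$$
Their main result is Theorem 3.1 below. Its original proof first bounds the iterates and then splits into two cases, according to whether the distance to the expected limit decreases. In each case five residuals are shown in turn to vanish. The first case ends with Xu's lemma on recursive inequalities [5], and the second with Maingé's lemma [6].

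Several ways of shortening such arguments are known. One can appeal to a general convergence theorem for sequences of mappings, such as that of Aoyama, Kimura and Kohsaka [7], as Aoyama [8] does for a related scheme. The proof in [7] itself uses a boundedness step and both lemmas just mentioned. One can also move the treatment of non-monotone behavior into a lemma on real sequences, as in Saejung and Yotkaew [9] or Barros *et al.* [10, Lemma 3.1].

Two earlier devices are closest to our argument, and we borrow both.

- The residual, divided by $\alpha_n$, can be kept inside the error term of Xu's recursion, which makes Maingé's lemma unnecessary. We recall this from work on split fixed-point problems [11, 12]; a similar quantity appears in [13]. In its usual form the method bounds the iterates, shows that the upper limit of the error term is finite, and then estimates an inner product through the variational characterization of the projection.
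- The negative term $-\alpha_n(1-\alpha_n)\|u_n-h_n\|^2$ produced by the anchoring step can replace that inner product. This is customary in CAT(0) spaces; see Saejung [14].

Our observation is that, when both negative terms are kept, their sum is a multiple of
$$\|u_n-h_n\|^2+\frac{\text{constant}}{\alpha_n}\,(\text{sum of squared residuals}).$$
This is a penalized form of the squared distance from the anchor to the solution set. Along any subsequence on which it is bounded, the first term supplies a weak cluster point and the second forces that point to be a solution. Hence its lower limit is at least that squared distance, and the theorem needs nothing more. In addition, we derive both required properties of the forward–backward steps from a single inequality.

Section 2 proves that inequality and its two consequences. Section 3 contains the proof of the theorem, two special cases, and a comparison with the earlier arguments.

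## 2 Preliminaries

The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. Two classical facts are needed to state the theorem. First, a nonempty closed convex set $S\subset H$ has a unique point $P_Su$ nearest to a given $u\in H$. Second, the resolvents of a maximal monotone operator $B$ are single-valued mappings of $H$ into $\operatorname{dom}(B)=\{x:Bx\neq\emptyset\}$ (Minty [15]).

Beyond these we use only the basic properties of weak convergence and the identity
$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2.\tag{2.1}$$

The fixed-point set of a quasi-nonexpansive mapping $T:K\to K$ is closed and convex. Indeed,
$$\operatorname{Fix}(T)=\bigcap_{x\in K}\bigl\{p\in K:\|Tx-p\|^2-\|x-p\|^2\le0\bigr\},\tag{2.2}$$
where the inclusion $\supset$ follows by taking $x=p$, and each constraint is continuous and affine in $p$.

Now let $A:K\to H$ be $\alpha$-inverse strongly monotone, and let $B$ be maximal monotone with $\operatorname{dom}(B)\subset K$. For $\lambda>0$ put $F_\lambda=J_{\lambda B}(I-\lambda A):K\to K$. By definition,
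$$h=F_\lambda x\iff \frac{x-h}{\lambda}-Ax\in Bh.\tag{2.3}$$
In particular, $\operatorname{Fix}(F_\lambda)=(A+B)^{-1}0$.

Both parts of the next lemma are known. Part (i) reflects the averagedness of $F_\lambda$ for $\lambda<2\alpha$ (see [16]), and a form of (ii) is proved in [4] by comparing resolvents. The completion of the square in the proof is also standard (see [17]), and the test point in (ii) is chosen in the manner of Minty.

**Lemma 2.1** *With $A$, $B$ and $F_\lambda$ as above, the following hold.*

(i) *If $x\in K$, $p\in(A+B)^{-1}0$ and $\lambda>0$, then*
$$\|F_\lambda x-p\|^2\le\|x-p\|^2-\Bigl(1-\frac{\lambda}{2\alpha}\Bigr)\|x-F_\lambda x\|^2.$$

(ii) *If $v_n\in K$, $v_n\rightharpoonup w$, $\inf_n\lambda_n>0$ and $v_n-F_{\lambda_n}v_n\to0$, then $w\in(A+B)^{-1}0$.*

*Proof* For $x,y\in K$ and $\lambda,\mu>0$, write $r=x-F_\lambda x$, $s=y-F_\mu y$ and $e=Ax-Ay$. By (2.3) and the monotonicity assumptions on $B$ and $A$,
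$$
\begin{aligned}
\Bigl\langle \frac r\lambda-\frac s\mu,\;F_\lambda x-F_\mu y\Bigr\rangle
&\ge\langle e,(x-y)-(r-s)\rangle\\
&\ge\alpha\|e\|^2-\|e\|\,\|r-s\|\ \ge\ -\frac{\|r-s\|^2}{4\alpha}.
\end{aligned}\tag{2.4}
$$

(i) Take $y=p$, so that $s=0$ and $2\langle r,F_\lambda x-p\rangle\ge-\frac{\lambda}{2\alpha}\|r\|^2$. Insert this into
$$\|x-p\|^2=\|F_\lambda x-p\|^2+2\langle r,F_\lambda x-p\rangle+\|r\|^2.$$

(ii) Since $K$ is weakly closed, $w\in K$. Take $x=v_n$, $\lambda=\lambda_n$, $y=w$ and $\mu=\alpha$. Then $r$ and $r/\lambda_n$ tend strongly to $0$, while $F_{\lambda_n}v_n-F_\alpha w\rightharpoonup w-F_\alpha w=s$. In the limit, (2.4) reads $-\|s\|^2/\alpha\ge-\|s\|^2/(4\alpha)$. Hence $s=0$, that is, $w\in\operatorname{Fix}(F_\alpha)=(A+B)^{-1}0$. □

## 3 Strong convergence theorems

**Theorem 3.1** (Wu, Cheng and Qu [4, Theorem 3.1]) *On a nonempty closed convex subset $K$ of a real Hilbert space $H$, consider an $\alpha$-inverse strongly monotone mapping $A:K\to H$, a $\gamma$-inverse strongly monotone mapping $C:K\to H$, and a quasi-nonexpansive mapping $T:K\to K$ with $I-T$ demiclosed at zero. Let $B$ and $D$ be maximal monotone operators on $H$ with domains in $K$, and suppose that*
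$$\Omega=\operatorname{Fix}(T)\cap(A+B)^{-1}0\cap(C+D)^{-1}0\ne\emptyset.$$
*Take $\{\alpha_n\},\{\beta_n\}\subset(0,1)$, $\{u_n\}\subset K$ and step sizes $\lambda_n,\psi_n$ such that*

(c1) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;

(c2) $u_n\to u$;

(c3) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$;

(c4) $0<a\le\lambda_n\le b<2\alpha$;

(c5) $0<c\le\psi_n\le d<2\gamma$.

*Then, for every $x_1\in K$, the iterates (1.1) satisfy $x_n\to P_\Omega u$.*

*Proof* All points in (1.1) lie in $K$. By Lemma 2.1(i), each of the three sets defining $\Omega$ is the fixed-point set of a quasi-nonexpansive mapping. So $\Omega$ is closed and convex by (2.2), and $p=P_\Omega u$ exists. Put
$$\kappa=\min\Bigl\{\inf_n\beta_n,\ 1-\frac b{2\alpha},\ 1-\frac d{2\gamma}\Bigr\}>0.$$

*The one-step estimate.* Read (1.1) from the bottom up. The identity (2.1), the inequality $\|Tz_n-p\|\le\|z_n-p\|$ and Lemma 2.1(i) give
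$$
\begin{aligned}
\|x_{n+1}-p\|^2&\le\beta_n\|x_n-p\|^2+(1-\beta_n)\bigl(\|z_n-p\|^2-\kappa\|x_n-Tz_n\|^2\bigr),\\
\|z_n-p\|^2&\le\|y_n-p\|^2-\kappa\|y_n-z_n\|^2,\\
\|y_n-p\|^2&=\alpha_n\|u_n-p\|^2+(1-\alpha_n)\bigl(\|h_n-p\|^2-\alpha_n\|u_n-h_n\|^2\bigr),\\
\|h_n-p\|^2&\le\|x_n-p\|^2-\kappa\|x_n-h_n\|^2.
\end{aligned}
$$
Substitute each line into the one above it, and use $\kappa\ge(1-\alpha_n)\kappa$ for the first two residuals. With $t_n=\alpha_n(1-\beta_n)$, the result is
$$\|x_{n+1}-p\|^2\le(1-t_n)\|x_n-p\|^2+t_n\bigl(\|u_n-p\|^2-(1-\alpha_n)Q_n\bigr),\tag{3.1}$$
where
$$Q_n=\|u_n-h_n\|^2+\frac{\kappa}{\alpha_n}\Bigl(\|Tz_n-x_n\|^2+\|x_n-h_n\|^2+\|y_n-z_n\|^2\Bigr).$$

*The penalty bound.* We claim that
$$\ell:=\liminf_{n\to\infty}Q_n\ge\|u-p\|^2.\tag{3.2}$$
We may assume $\ell<\infty$. In this paragraph, $n$ runs through a subsequence on which $Q_n\to\ell$. The first term of $Q_n$ shows that $\{h_n\}$ is bounded there, so we may also assume $h_n\rightharpoonup w$. Since $\alpha_n\to0$, the three residuals in $Q_n$ tend to $0$, and so does $y_n-h_n=\alpha_n(u_n-h_n)$. Thus the difference of any two neighbors in the list
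$$Tz_n,\quad x_n,\quad h_n,\quad y_n,\quad z_n$$
tends strongly to $0$. Consequently all five sequences converge weakly to $w$, and $z_n-Tz_n\to0$. Demiclosedness gives $w\in\operatorname{Fix}(T)$. Lemma 2.1(ii), applied to $(A,B)$ along $x_n$ and to $(C,D)$ along $y_n$, then gives $w\in\Omega$. As $p$ is the point of $\Omega$ nearest to $u$ and the norm is weakly lower semicontinuous,
$$\|u-p\|^2\le\|u-w\|^2\le\liminf_n\|u_n-h_n\|^2\le\ell.$$
This proves (3.2).

*Conclusion.* Let $\varepsilon>0$. By (3.2), (c1) and (c2), there is an $N$ such that $\|u_n-p\|^2-(1-\alpha_n)Q_n\le\varepsilon$ for all $n\ge N$. For such $n$, iterating (3.1) yields
$$\|x_{n+1}-p\|^2-\varepsilon\le(1-t_n)\bigl(\|x_n-p\|^2-\varepsilon\bigr)\le\dots\le\bigl(\|x_N-p\|^2-\varepsilon\bigr)\prod_{k=N}^n(1-t_k).$$
The product tends to $0$, because $\sum_k t_k=\infty$ by (c1) and (c3). Hence $\limsup_n\|x_n-p\|^2\le\varepsilon$ for every $\varepsilon>0$, and $x_n\to p$. □

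The two corollaries of [4] follow by the same specializations as there. They use the normal cone operator $N_K$, the subdifferential of the indicator function of $K$. It is maximal monotone, its domain and its zero set both equal $K$, and all its resolvents equal $P_K$.

**Corollary 3.2** *Take $K$, $A$, $B$, $T$ and the sequences $\alpha_n,\beta_n,u_n,\lambda_n$ as in Theorem 3.1, subject to* (c1)–(c4), *and suppose that $S=\operatorname{Fix}(T)\cap(A+B)^{-1}0$ is nonempty. If $x_1\in K$ and*
$$x_{n+1}=\beta_nx_n+(1-\beta_n)T\bigl(\alpha_nu_n+(1-\alpha_n)J_{\lambda_nB}(x_n-\lambda_nAx_n)\bigr),$$
*then $x_n\to P_Su$.*

*Proof* Choose $C=0$, $D=N_K$ and $\gamma=\psi_n=1$ in Theorem 3.1. Then $z_n=y_n$ and $\Omega=S$. □

For variational inequalities, write
$$VI(K,A)=\{x\in K:\langle Ax,y-x\rangle\ge0\text{ for all }y\in K\}=(A+N_K)^{-1}0.$$

**Corollary 3.3** *Take $K$, $A$, $T$ and the sequences as in Corollary 3.2, and suppose that $S=\operatorname{Fix}(T)\cap VI(K,A)$ is nonempty. If $x_1\in K$ and*
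$$x_{n+1}=\beta_nx_n+(1-\beta_n)T\bigl(\alpha_nu_n+(1-\alpha_n)P_K(x_n-\lambda_nAx_n)\bigr),$$
*then $x_n\to P_Su$.*

*Proof* This is the case $B=N_K$ of Corollary 3.2. □

**Remark** The proof of Theorem 3.1 compares with the earlier arguments as follows.

(1) There is no preliminary bound on the iterates, unlike in [4], in [7], and in the usual form of the divided-residual method. Boundedness is needed along one subsequence only, where $Q_n$ supplies it. We also need not show that $\ell$ is finite, since (3.2) is trivial otherwise.

(2) Monotonicity of $\|x_n-p\|$ is never examined, so neither Maingé's lemma nor a substitute for it occurs. The only scalar argument is the last display of the proof, which is the usual proof of Xu's lemma written out.

(3) The point $P_\Omega u$ enters only as a nearest point. Its variational characterization and the inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ are not used.

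(4) Inequality (2.4) replaces four tools of [4]: the estimate for $I-\lambda A$, firm nonexpansiveness of resolvents, the comparison of resolvents with different parameters, and the demiclosedness principle for nonexpansive mappings. The limits $Ax_n\to Ap$ and $Cy_n\to Cp$, and the extraction of convergent step sizes, are no longer needed.

(5) Condition (c3) and the divergence of $\sum_n\alpha_n$ were used only through $\inf_n\beta_n>0$ and $\sum_n\alpha_n(1-\beta_n)=\infty$. With the other hypotheses unchanged, the theorem therefore holds under these two weaker conditions. For example, $\alpha_n=1-\beta_n=(n+1)^{-1/2}$ is allowed.
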